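# A short proof that the I-aggregate converges under GEMA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Vomlel's algorithm GEMA fits a joint distribution on a finite space to low-dimensional distributions that may contradict one another. His convergence theorem says that, if the marginals of the initial distribution dominate the input distributions, then the values of a criterion called the I-aggregate converge. We derive the theorem from one estimate, obtained by applying the inequality of arithmetic and geometric means to a telescoping product. No I-divergence geometry is needed. The proof allows zero probabilities and zero weights. It covers every step of the algorithm, whereas the original argument treats only the ends of cycles.*

KEYWORDS: *Knowledge integration, Inconsistent marginals, Iterative proportional fitting, Arithmetic and geometric means*

## 1. Introduction

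This paper concerns the task of merging low-dimensional distributions $P_1,\dots,P_k$ into one joint distribution. The classical tool is the iterative proportional fitting procedure (IPFP) of Deming and Stephan [DEM 40], analyzed by Csiszár [CSI 75]. When no joint distribution has all the $P_j$ as marginals, IPFP may oscillate. For this situation Vomlel [VOM 04] designed the algorithm GEMA. A different remedy was later proposed by Zhang, Peng, and Wang [ZHA 08].

The main result of [VOM 04], its Theorem 24, states that a weighted sum of I-divergences converges along the steps of GEMA. The proof follows the pattern of the generalized EM algorithm [DEM 77] and rests on three lemmas. The first compares the criterion with an auxiliary divergence. The second shows, by Csiszár's Pythagorean theorem, that a cycle of IPFP does not increase that divergence. The third controls zero values. The same two-stage comparison underlies the ECM algorithm of Meng and Rubin [MEN 93], in which a cycle of IPFP can replace the maximization step. It gives monotonicity from cycle to cycle, but inside a cycle the criterion can go up (Example 5), so the theorem as stated needs a further argument.

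We dispense with the auxiliary divergence. One elementary estimate shows both that each cycle is monotone and that the individual steps become small.

Throughout, $\mathbb X=\prod_{v\in V}\mathbb X_v$ is a finite set, and $P_j$ is a probability distribution of the variables indexed by $E_j\subseteq V$. We write $x^E$ for the restriction of $x\in\mathbb X$ to $E$, and $Q^E$ for the marginal of $Q$. In formulas between functions on $\mathbb X$, a distribution of the variables in $E$ is evaluated at $x^E$. Dominance has its usual meaning: $P\ll Q$ if $Q$ is positive wherever $P$ is.

Section 2 puts the criterion into multiplicative form, and Section 3 recalls the algorithm. Section 4 states the estimate and the theorem, which are proved in the appendix.

## 2. The I-aggregate in multiplicative form

Fix weights $w_1,\dots,w_k\ge0$ with sum $1$. In every weighted sum, terms of weight zero are omitted.

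DEFINITION 1. — *The I-aggregate of a joint distribution $Q$ is*

$$\psi(Q)=\sum_{j=1}^k w_j\, I(P_j\parallel Q^{E_j}),$$

*where $I(P\parallel R)=\sum_{y:P(y)>0}P(y)\log\frac{P(y)}{R(y)}$ if $P\ll R$, and $I(P\parallel R)=+\infty$ otherwise.*

We will work with the corresponding likelihood. With the convention $0^0=1$, put

$$L(Q)=\prod_{j=1}^k\prod_{y}Q^{E_j}(y)^{\,w_jP_j(y)},\qquad\text{so that}\qquad \psi(Q)=c-\log L(Q), \qquad [1]$$

where the finite constant $c$ does not depend on $Q$. The function $L$ has values in $[0,1]$. It is continuous on the whole compact simplex of distributions, hence uniformly continuous. Moreover, $L(Q)>0$ exactly when $P_j\ll Q^{E_j}$ for all $j$ with $w_j>0$.

Closeness of two distributions will be measured by the coefficient of Bhattacharyya [BHA 43].

DEFINITION 2. — *The affinity of probability distributions $Q$ and $R$ is*

$$\rho(Q,R)=\sum_x\sqrt{Q(x)R(x)}=1-\frac12\sum_x\Big(\sqrt{Q(x)}-\sqrt{R(x)}\Big)^2\ \in[0,1]. \qquad [2]$$

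## 3. The algorithm GEMA

Let $P$ be a distribution of the variables in $E$, with $P\ll Q^E$. The fitting step of IPFP is

$$\pi(Q,P)=Q\cdot\frac{P}{Q^E},$$

with value $0$ where $Q^E$ vanishes. The result is a probability distribution whose marginal on $E$ is $P$.

DEFINITION 3. — *A cycle of GEMA started at $R_0$ computes*

$$\widetilde R=\sum_{j=1}^k w_j\,\pi(R_0,P_j),\qquad R_\ell=\pi\big(R_{\ell-1},\widetilde R^{E_\ell}\big)\quad(\ell=1,\dots,k).$$

*Given $Q_{(0)}$, for $i=0,1,2,\dots$ GEMA runs a cycle from $R_0=Q_{(ik)}$ and sets $Q_{(ik+\ell)}=R_\ell$ for $\ell=1,\dots,k$.*

REMARK 4. — This is Definition 21 of [VOM 04], with the I-projections written out by formula [2] of that paper. Their minimizing property will play no role.

EXAMPLE 5. — Take two binary variables, $E_1=\{1\}$, $E_2=\{2\}$, $E_3=\{1,2\}$, and equal weights. Let each $P_j$ be concentrated on the all-zero value, and let $Q_{(0)}$ be uniform. Table 1 shows the first cycle, in which $\widetilde R=Q_{(3)}$.

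**Table 1.** *A cycle that is not monotone step by step*

| | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ | $L^3$ |
|---|---|---|---|---|---|
| $Q_{(0)}$ | 1/4 | 1/4 | 1/4 | 1/4 | 1/16 |
| $Q_{(1)}$ | 5/12 | 5/12 | 1/12 | 1/12 | 25/144 |
| $Q_{(2)}$ | 25/36 | 5/36 | 5/36 | 1/36 | 625/1296 |
| $Q_{(3)}$ | 2/3 | 1/6 | 1/6 | 0 | 600/1296 |

Thus $\psi(Q_{(3)})-\psi(Q_{(2)})=\frac13\log\frac{25}{24}>0$.

## 4. Convergence of the I-aggregate

The following estimate says that a cycle cannot move the distribution appreciably, at any of its steps, without raising the likelihood appreciably.

LEMMA 6. — *If $L(R_0)>0$, then the cycle started at $R_0$ is well defined and*

$$L(R_0)\ \le\ L(R_k)\prod_{\ell=1}^k\rho(R_{\ell-1},R_\ell)^2. \qquad [3]$$

Theorem 24 of [VOM 04] follows in a few lines, under its original hypothesis.

THEOREM 7. — *Suppose that $P_j\ll Q_{(0)}^{E_j}$ for $j=1,\dots,k$. Then all steps of GEMA are well defined, $Q_{(n)}-Q_{(n-1)}\to0$, and the whole sequence $\{\psi(Q_{(n)})\}_{n=0}^\infty$ converges to a finite limit.*

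REMARK 8. — The closest relative of [3] that we know concerns the averaging phase alone. It reads $\psi(R_0)-\psi(\widetilde R)\ge I(\widetilde R\parallel R_0)$; see Cover [COV 84], and Byrne and Lee [BYR 15, (11.11)], who derive it from two Pythagorean identities.

The individual devices in our proof are classical. Baum and Eagon [BAU 67] used the inequality of means to prove monotonicity of a multiplicative update. Our bound on the factor $f_0$ is a form of the EM inequality of [DEM 77]. Taking square roots before averaging is the usual way to show $I\ge-2\log\rho$. The simplification comes from treating both phases of GEMA as factors of one product, averaged with the same weights.

## 5. Conclusions

Vomlel's theorem needs only the inequality of means and the uniform continuity of $L$. Lemma 6 replaces the three lemmas of the original proof. It also handles the steps inside a cycle, with no appeal to Pinsker's inequality. Like the original theorem, Theorem 7 does not assert that the distributions $Q_{(n)}$ converge, or that the limit of the I-aggregate is its minimum.

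## A. Proofs

LEMMA 6. — *If $L(R_0)>0$, then the cycle started at $R_0$ is well defined and*

$$L(R_0)\ \le\ L(R_k)\prod_{\ell=1}^k\rho(R_{\ell-1},R_\ell)^2.$$

PROOF. — Since $L(R_0)>0$, the distribution $\widetilde R$ is defined, and $\widetilde R\ll R_0$. If $\widetilde R\ll R_{\ell-1}$, then $R_\ell=R_{\ell-1}\widetilde R^{E_\ell}/R_{\ell-1}^{E_\ell}$ is defined and is positive wherever $\widetilde R$ is. Hence all $R_\ell$ are defined and dominate $\widetilde R$.

Give the pair $(j,x)$ the weight $\mu(j,x)=w_j\,\pi(R_0,P_j)(x)$, and keep only pairs of positive weight. The weights sum to $1$, so the geometric and arithmetic means of a positive function $f$ of these pairs satisfy

$$G(f)=\prod f^{\,\mu}\ \le\ \sum\mu f=A(f).$$

At every retained pair, $\widetilde R(x)$ and therefore all $R_\ell(x)$ are positive. We can thus factor

$$\frac{R_0^{E_j}}{R_k^{E_j}}=f_0\,f_1^2\cdots f_k^2,\qquad\text{where}\quad f_0=\frac{R_k\,R_0^{E_j}}{R_0\,R_k^{E_j}},\quad f_\ell=\sqrt{\frac{R_{\ell-1}}{R_\ell}}\quad(\ell\ge1).$$

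For fixed $j$ and $y$, the pairs with $x^{E_j}=y$ have total weight $w_jP_j(y)$. So the numerator and denominator on the left have geometric means $L(R_0)$ and $L(R_k)$. In particular $L(R_k)>0$, and

$$\frac{L(R_0)}{L(R_k)}=G(f_0)\prod_{\ell=1}^kG(f_\ell)^2\ \le\ A(f_0)\prod_{\ell=1}^kA(f_\ell)^2 .$$

Now $\mu f_0=w_j\,\pi(R_k,P_j)$, which gives $A(f_0)\le\sum_jw_j=1$. For $\ell\ge1$, write $E=E_\ell$ and use $\sum_j\mu(j,x)=\widetilde R(x)$. Grouping terms by $y=x^E$, and omitting those with zero denominator, we get

$$A(f_\ell)=\sum_x\widetilde R\,\sqrt{\frac{R_{\ell-1}^{E}}{\widetilde R^{E}}}
=\sum_y\sqrt{\widetilde R^{E}\,R_{\ell-1}^{E}}
=\sum_xR_{\ell-1}\sqrt{\frac{\widetilde R^{E}}{R_{\ell-1}^{E}}}
=\rho(R_{\ell-1},R_\ell).\qquad\blacksquare$$

THEOREM 7. — *Suppose that $P_j\ll Q_{(0)}^{E_j}$ for $j=1,\dots,k$. Then all steps of GEMA are well defined, $Q_{(n)}-Q_{(n-1)}\to0$, and the whole sequence $\{\psi(Q_{(n)})\}_{n=0}^\infty$ converges to a finite limit.*

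PROOF. — We have $L(Q_{(0)})>0$ and $\rho\le1$. By Lemma 6 and induction, all cycles are well defined and the numbers $a_i=L(Q_{(ik)})$ are nondecreasing. They therefore tend to some $a\in(0,1]$. For $ik<n\le(i+1)k$, the same lemma gives

$$\frac{a_i}{a_{i+1}}\ \le\ \rho(Q_{(n-1)},Q_{(n)})^2\ \le\ 1 .$$

The left side tends to $1$, so $Q_{(n)}-Q_{(n-1)}\to0$ by [2]. By uniform continuity, $L(Q_{(n)})-L(Q_{(n-1)})\to0$. Every $n$ is fewer than $k$ steps from a multiple of $k$, hence $L(Q_{(n)})\to a$. By [1], $\psi(Q_{(n)})\to c-\log a$. ■
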